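# Logical coherence and linearity in Bayesian three-way hypothesis tests

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bayes tests of several hypotheses can reach conclusions that violate logic. The known general remedy for three-way tests uses a loss built from the posterior. We ask which families of hypotheses can be tested coherently, under every prior, with a loss that is fixed in advance. For half-spaces in dimension at least two, we find all such losses: they are linear in the distance to the boundary, up to two weight functions shared by all hypotheses. For a planar family with exactly one boundary curve through any two points, such a loss exists if and only if a reparametrization makes every boundary straight. When it does not exist, it already fails to exist for a finite subfamily. No continuity or invariance of the loss is assumed.

## 1 Introduction

A three-way test may accept a hypothesis, reject it, or suspend judgment (Yao, 2010; Rice and Krakauer, 2023). Given data $x$ and a hypothesis $H\subseteq\Theta$, these decisions are written $\varphi_H(x)=0$, $\varphi_H(x)=1$ and $\varphi_H(x)=\frac12$, respectively. A simultaneous test makes one decision for each member of a family, $\mathcal H$, of Borel sets. Throughout, families are closed under complements.

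It has long been required that such decisions fit together (Lehmann, 1957; Gabriel, 1969). We use the requirement of Esteves et al. (2016), extended to families that are not $\sigma$-fields.

**Definition 1.1 (Logical coherence).** A test of all Borel sets is logically coherent if, for each $x$:

1. $\Theta$ is accepted;
2. every superset of an accepted set is accepted;
3. the intersection of two accepted sets is accepted;
4. $H$ is rejected exactly when $H^c$ is accepted.

A test of $\mathcal H$ is logically coherent if it is the restriction of such a test.

A simultaneous test is Bayes if each $\varphi_H(x)$ minimizes the posterior expectation of a loss, $L_H$. Our losses depend only on the decision and on $\theta$.

**Definition 1.2 (Proper loss).** A collection of real Borel losses, $L=(L_H)_{H\in\mathcal H}$, is proper if:

1. $L_H(0,\theta)\le L_H(\frac12,\theta)\le L_H(1,\theta)$ for $\theta\in H$, and the reverse inequalities hold for $\theta\notin H$;
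2. these inequalities are strict when $\theta$ is not on the boundary of $H$;
3. $2L_H(\frac12,\theta)\le L_H(0,\theta)+L_H(1,\theta)$ for every $\theta$.

This relaxes the definition of Reimann et al. (2022), in which all inequalities are strict. It includes their error-wise constant (EC) losses, which depend on $\theta$ only through whether $\theta\in H$.

**Definition 1.3 (Coherent loss).** A proper loss is coherent if, for every posterior under which it is integrable, at least one Bayes simultaneous test is logically coherent.

**Example 1.4.** Consider an EC loss whose Bayes test accepts a hypothesis when its posterior probability exceeds $0.95$. Let the posterior put mass $0.92$ on $(1,1)$ and $0.04$ on each of $(1,-2)$ and $(-2,1)$. The test accepts $\theta_1>0$ and $\theta_2>0$, but it does not accept $\theta_1+\theta_2>0$.

For two-way tests, conflicts between Bayes optimality and logic are studied by da Silva et al. (2015). For three-way tests, Reimann et al. (2022) prove that no EC loss is coherent on a $\sigma$-field that separates three points. They restore coherence with a loss whose Bayes test is the generalized full Bayesian significance test (GFBST). However, that loss is defined through the posterior density, so the cost of an error changes with the prior.

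These works test a whole $\sigma$-field, whereas a scientist often tests a smaller family, such as the signs of all contrasts. This suggests a different question: which families admit a coherent loss, and what are those losses?

Section 2 reviews region-based tests and gives coherent losses for linear hypotheses. Section 3 proves that there are no others. Section 4 turns to curved hypotheses and shows that coherence forces them to be linear in a suitable parametrization. Proofs are in the Appendix.

## 2 Region-based tests of linear hypotheses

The test based on a nonempty region, $R(x)\subseteq\Theta$, accepts $H$ when $R(x)\subseteq H$, rejects it when $R(x)\subseteq H^c$, and is otherwise undecided. Every such test is logically coherent (Esteves et al., 2016). The GFBST is the case of a highest posterior density (HPD) region.

**Definition 2.1 (Linear hypotheses).** Let $\Theta\subseteq\mathbb R^d$ be nonempty, open and convex. A linear hypothesis is a set $\{\theta\in\Theta:h(\theta)>0\}$ or $\{\theta\in\Theta:h(\theta)\ge0\}$, where $h$ is affine and takes both signs on $\Theta$.

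Write $h^+=\max(h,0)$ and $h^-=\max(-h,0)$.

**Definition 2.2 (Weighted linear loss).** A proper loss for the linear hypotheses is weighted linear if there exist Borel functions $0<a\le b$ on $\Theta$ with the following property. For each $H$, defined by $h$, there are constants $c_H,c'_H>0$ such that
$$
\begin{aligned}
L_H(0,\cdot)-L_H(\tfrac12,\cdot)&=c_H\,(b\,h^--a\,h^+),\\
L_H(1,\cdot)-L_H(\tfrac12,\cdot)&=c'_H\,(b\,h^+-a\,h^-).
\end{aligned}
$$

Table 1 gives the basic instance. For constant $a<b$, it is an EC loss multiplied by the distance to the hyperplane $h=0$.

| decision | $\theta\in H$ | $\theta\notin H$ |
|---|---|---|
| accept | $0$ | $(a+b)\lvert h\rvert$ |
| undecided | $a\lvert h\rvert$ | $a\lvert h\rvert$ |
| reject | $(a+b)\lvert h\rvert$ | $0$ |

*Table 1: A weighted linear loss.*

**Theorem 2.3.** *Every weighted linear loss is coherent. Whenever the loss is integrable, the test based on the following region is Bayes:*
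$$
R(x)=\left\{\frac{\mathbf E[\omega(\theta)\,\theta\mid x]}{\mathbf E[\omega(\theta)\mid x]}:\ \omega\text{ Borel},\ a\le\omega\le b\right\}.
$$

Theorem 2.3 assembles known ideas. Linear losses underlie the Bayesian multiple comparisons of Duncan (1965) and Waller and Duncan (1969). The region consists of the posterior means over an interval of measures, and the computation in the proof is that of DeRobertis and Hartigan (1981). For constant weights, it is an expectile region (Daouia and Paindaveine, 2019; Cascos and Ochoa, 2021). Our contribution lies in the converses of Sections 3 and 4.

**Example 2.4.** Let $a<b$ be constant and let the posterior on $\mathbb R^d$ be $N(\mu,\Sigma)$. For a standard normal $Z$, let $r$ solve $a\mathbf E(Z+r)^+=b\mathbf E(Z+r)^-$. The test accepts $h>0$ when $h(\mu)$ exceeds $r$ posterior standard deviations of $h$. Hence, it agrees with the GFBST based on the HPD region $(\theta-\mu)^\top\Sigma^{-1}(\theta-\mu)\le r^2$. On linear hypotheses and normal posteriors, this GFBST is therefore Bayes for a loss that does not involve the prior.

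## 3 Characterization of coherent losses for linear hypotheses

Definition 1.2 allows each hypothesis to have a loss of its own, unrelated to the others and possibly discontinuous. In one dimension much of this freedom survives. For instance, a symmetric EC loss shared by all half-lines is coherent, since it leads to equal-tailed credible intervals (compare Thulin, 2014). From dimension two on, only the two weights remain free.

**Theorem 3.1.** *Let $d\ge2$. A proper loss for the linear hypotheses is coherent if and only if it is weighted linear.*

In particular, coherence excludes every EC loss and every loss proportional to $|h|^\gamma$ with $\gamma\neq1$. The proof of necessity uses only finitely supported posteriors. If the likelihood at $x$ is positive, each of these arises from some prior. Thus, letting the loss depend on $x$ gives no further solutions at that $x$.

The closest earlier results concern risk measures. Weber (2006), Bellini and Bignozzi (2015), Ziegel (2016) and Delbaen et al. (2016) lead to the conclusion that expectiles are the only coherent, law-invariant risk measures that are elicitable. Translated to testing, law invariance makes the decision about $h>0$ depend only on the posterior law of $h$, by one rule common to all $h$. Theorem 3.1 assumes no such link between hypotheses. Bellini et al. (2024) obtain expectiles with two weights without law invariance, but from an axiom on disappointment, together with continuity. These works also consider all bounded random variables, whereas a three-dimensional space of functions $h$ suffices here.

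The next result shows that the linear hypotheses leave almost no room for additions.

**Theorem 3.2.** *Let $d\ge2$, and let $\mathcal H$ contain the linear hypotheses and admit a coherent loss. If $G\in\mathcal H$, then no segment with both ends in the interior of $G$ meets the interior of $G^c$.*

The conclusion applies to $G^c$ as well. For $\Theta=\mathbb R^d$, no coherent loss survives the addition of an equivalence hypothesis $|\theta_1|<\epsilon$, of a ball, or of the conjunction "$\theta_1>0$ and $\theta_2>0$".

## 4 Curved hypotheses

Linearity depends on the parametrization, but the existence of a coherent loss does not. One might therefore expect that it is enough for boundaries to intersect the way straight lines do. This section shows that it is not.

**Definition 4.1 (Planar family).** Let $\Theta$ be homeomorphic to $\mathbb R^2$. Consider a system of *curves*, each closed in $\Theta$ and homeomorphic to $\mathbb R$. By the Jordan curve theorem, each curve has two open sides. Assume that any two distinct points lie on exactly one curve, and that two distinct curves cross whenever they meet. The open sides and their closures form a planar family.

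The family is *linearizable* if some homeomorphism from $\Theta$ onto an open convex subset of $\mathbb R^2$ carries it onto the linear hypotheses.

Such systems of curves are known as $\mathbb R^2$-planes, and many of them are not linearizable (Salzmann et al., 1995).

**Theorem 4.2.** *For a planar family, $\mathcal H$, the following are equivalent:*

1. *$\mathcal H$ admits a coherent loss;*
2. *every finite subfamily of $\mathcal H$ admits a coherent loss;*
3. *$\mathcal H$ is linearizable.*

*In this case, the coherent losses for $\mathcal H$ are the weighted linear losses in any linearizing parametrization.*

In item 2, the loss may be chosen anew for each subfamily. The proof builds projective coordinates on $\Theta$ out of the losses themselves, and deduces that the curves satisfy Desargues's theorem.

Planar families arise when one tests the quantiles of a population.

**Definition 4.3 (Quantile family).** Let $I$ be an open interval. Consider a population with parameter $(s,m)\in I\times\mathbb R$ and $\alpha$-quantile $m+q(s,\alpha)$, where $q$ is continuous in $s$. Assume that, for $s<s'$, the function $q(s',\cdot)-q(s,\cdot)$ is an increasing bijection from $(0,1)$ to $\mathbb R$. That is, $s$ is a dispersion parameter. The quantile family consists of all one-sided hypotheses, strict or not, about $s$ or about a quantile.

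**Theorem 4.4.** *The quantile family is planar. It admits a coherent loss if and only if there are functions $A,B,C,z$ such that*
$$q(s,\alpha)=A(s)+B(s)z(\alpha)+C(\alpha).\tag{1}$$

**Example 4.5.** Let $z_\alpha$ be the standard normal quantile and $s>0$. The normal model, $q=sz_\alpha$, satisfies (1). Tukey's heavy-tailed model, $q=z_\alpha\exp(sz_\alpha^2/2)$, also satisfies Definition 4.3. In this model the functions $q(s,\cdot)$ have distinct growth rates, so they are linearly independent and (1) fails. Hence, for some finite list of hypotheses about its quantiles and dispersion, every proper loss has a posterior under which all Bayes tests are incoherent.

## 5 Final remarks

Logical coherence does not require a loss that depends on the prior, provided that the family of hypotheses is suitably chosen. All linear hypotheses can be tested at once, and coherence then determines the form of the loss. Among planar families, they are the only possibility up to reparametrization.

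This reconciliation has a cost. Under any weighted linear loss, a hypothesis of arbitrarily small posterior probability can be accepted, if the mass against it lies close enough to its boundary. By Theorem 3.1, no coherent loss for the linear hypotheses avoids this when $d\ge2$.

Theorem 4.2 shows that the obstructions to coherence in planar families are finite, but it does not exhibit them. A description of all finite families that admit a coherent loss remains open.

## References

Bellini, F. and Bignozzi, V. (2015). On elicitable risk measures. *Quantitative Finance* 15, 725–733.

Bellini, F., Mao, T., Wang, R. and Wu, Q. (2024). Disappointment concordance and duet expectiles. arXiv:2404.17751.

Busemann, H. (1955). *The Geometry of Geodesics*. Academic Press.

Cascos, I. and Ochoa, M. (2021). Expectile depth: theory and computation for bivariate datasets. *Journal of Multivariate Analysis* 184.

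da Silva, G. M., Esteves, L. G., Fossaluza, V., Izbicki, R. and Wechsler, S. (2015). A Bayesian decision-theoretic approach to logically-consistent hypothesis testing. *Entropy* 17, 6534–6559.

Daouia, A. and Paindaveine, D. (2019). From halfspace M-depth to multiple-output expectile regression. arXiv:1905.12718.

Delbaen, F., Bellini, F., Bignozzi, V. and Ziegel, J. F. (2016). Risk measures with the CxLS property. *Finance and Stochastics* 20, 433–453.

DeRobertis, L. and Hartigan, J. A. (1981). Bayesian inference using intervals of measures. *Annals of Statistics* 9, 235–244.

Duncan, D. B. (1965). A Bayesian approach to multiple comparisons. *Technometrics* 7, 171–222.

Esteves, L. G., Izbicki, R., Stern, J. M. and Stern, R. B. (2016). The logical consistency of simultaneous agnostic hypothesis tests. *Entropy* 18, 256.

Gabriel, K. R. (1969). Simultaneous test procedures: some theory of multiple comparisons. *Annals of Mathematical Statistics* 40, 224–250.

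Lehmann, E. L. (1957). A theory of some multiple decision problems, I. *Annals of Mathematical Statistics* 28, 1–25.

Reimann, B. F., Izbicki, R., Stern, J. M., Stern, R. B. and Esteves, L. G. (2022). Logical coherence in Bayesian simultaneous three-way hypothesis tests. arXiv:2204.01495.

Rice, K. M. and Krakauer, C. A. (2023). Three-decision methods: a sensible formulation of significance tests—and much else. *Annual Review of Statistics and Its Application* 10, 525–546.

Salzmann, H., Betten, D., Grundhöfer, T., Hähl, H., Löwen, R. and Stroppel, M. (1995). *Compact Projective Planes*. De Gruyter.

Thulin, M. (2014). Decision-theoretic justifications for Bayesian hypothesis testing using credible sets. *Journal of Statistical Planning and Inference* 146, 133–138.

Waller, R. A. and Duncan, D. B. (1969). A Bayes rule for the symmetric multiple comparisons problem. *Journal of the American Statistical Association* 64, 1484–1503.

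Weber, S. (2006). Distribution-invariant risk measures, information, and dynamic consistency. *Mathematical Finance* 16, 419–441.

Yao, Y. (2010). Three-way decisions with probabilistic rough sets. *Information Sciences* 180, 341–353.

Ziegel, J. F. (2016). Coherence and elicitability. *Mathematical Finance* 26, 901–918.

## A Proofs

We omit $x$ and write $\mathbf E$ for posterior expectation. Given weights $a$ and $b$, put $\psi_h=ah^+-bh^-$.

*Proof of Theorem 2.3.* Integrability of the loss implies that of $|\psi_h|+|\psi_{-h}|=(a+b)|h|$, for every $h$ that changes sign on $\Theta$. These $h$ span the affine functions, so $R$ is well defined. Its points are means of probabilities on the convex set $\Theta$, so $\emptyset\ne R\subseteq\Theta$.

If $m_\omega\in R$ corresponds to $\omega$, then $\mathbf E[\omega h]=\mathbf E[\omega]\,h(m_\omega)$. Also,
$$\mathbf E\psi_h=\min_{a\le\omega\le b}\mathbf E[\omega h],$$
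with the minimum attained by $\omega=a$ on $\{h>0\}$ and $\omega=b$ elsewhere. Hence, for $H$ defined by $h$, we have $\mathbf E\psi_h\ge0$ if $R\subseteq H$, and $\mathbf E\psi_h\le0$ otherwise. The same holds for $H^c$ and $-h$.

If $R\subseteq H$, accepting is thus no worse than remaining undecided, and it is optimal by item 3 of Definition 1.2. Symmetrically, rejecting is optimal if $R\subseteq H^c$. In the remaining case, neither decision improves on remaining undecided. ∎

The two *gains* of a hypothesis $H$ are the functions
$$L_H(\tfrac12,\cdot)-L_H(0,\cdot)\qquad\text{and}\qquad L_{H^c}(\tfrac12,\cdot)-L_{H^c}(1,\cdot).$$
For a proper loss, each gain $g_H$ satisfies

**(S)** $g_H\ge0$ on $H$, $g_H>0$ on the interior of $H$, and $g_H<0$ outside the closure of $H$.

By item 3 of Definition 1.2 and item 4 of Definition 1.1, a logically coherent Bayes test satisfies, for either gain,
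$$\mathbf Eg_H>0\ \Longrightarrow\ H\text{ is accepted}\ \Longrightarrow\ \mathbf Eg_H\ge0.\tag{2}$$

**Lemma A.1.** *Let $g_A,g_B,g_C$ be gains of $A,B,C$ under a coherent loss. If the interiors of $A$ and $B$ meet and $A\cap B\subseteq C$, then $g_C\ge\lambda g_A+\mu g_B$ on $\Theta$ for some $\lambda,\mu\ge0$.*

*Proof.* We use the standard Farkas argument. Each point of the convex hull of $\{(g_A,g_B,-g_C)(\theta):\theta\in\Theta\}$ is an expectation under a finitely supported posterior. By (2) and logical coherence, this hull misses the open positive orthant. Separation gives $(\lambda,\mu,\nu)\ge0$, not all zero, with $\lambda g_A+\mu g_B\le\nu g_C$. Evaluation at a point interior to both $A$ and $B$ shows that $\nu>0$. ∎

We also use the following fact, valid over any ordered field:
$$f\ge\lambda g,\quad g\ge\mu f,\quad \lambda,\mu\ge0,\quad f\text{ takes both signs}\ \Longrightarrow\ f=\lambda g\text{ and }\lambda>0.\tag{3}$$
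Indeed, $f\ge\lambda g\ge\lambda\mu f$, and the two signs of $f$ force $\lambda\mu=1$.

**Definition A.2 (Gain system).** A gain system for a planar family, over an ordered field $\mathbb K$, is a collection of functions $g_H:\Theta\to\mathbb K$ that satisfies (S) and

**(C)** if $A,B,C$ have a common boundary point, the interiors of $A$ and $B$ meet, and $A\cap B\subseteq C$, then $g_C\ge\lambda g_A+\mu g_B$ for some $\lambda,\mu\ge0$ in $\mathbb K$.

Lemmas A.3 to A.7 concern a fixed gain system. We write $uv$ for the curve through $u$ and $v$, and $[u,v]$ and $(u,v)$ for its closed and open arcs between them. Points are *collinear* if they lie on one curve. An open side contains the arc between any two of its points, since curves meet at most once and cross when they do. A *$w$-side* is an open side of a curve through $w$.

By the Schoenflies theorem and the crossing assumption, finitely many curves through $w$ can be mapped to straight lines through the origin by a homeomorphism of $\Theta$ onto $\mathbb R^2$. We call this *straightening*. It lets us check inclusions among finitely many $w$-sides, and their closures, with linear forms.

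**Lemma A.3.** *Let $H,H'$ be open sides whose boundaries cross a curve $\ell$ at the same point, with $H\cap\ell=H'\cap\ell$. Then $g_{H'}=c\,g_H$ on $\ell$ for some $c>0$.*

*Proof.* Straighten the curves. The forms defining $H$ and $H'$ can be scaled to agree on $\ell$. Therefore, $H\cap J\subseteq H'$ for one of the closed sides, $J$, of $\ell$. By (C), $g_{H'}\ge\lambda g_H+\mu g_J$. Since $g_J\ge0$ on $\ell$, we get $g_{H'}\ge\lambda g_H$ on $\ell$. Exchange $H$ and $H'$, and apply (3) on $\ell$. ∎

The next lemma is the main step. It turns the inequality in (C) into an equality by passing to the opposite side of $w$.

**Lemma A.4.** *Let $H,H'$ be distinct $w$-sides that meet.*

*(a) If a $w$-side $H''$ contains $H\cap H'$, then $g_{H''}$ is a linear combination of $g_H$ and $g_{H'}$ on $H\cap H'$.*

*(b) In the wedge $H\cap H'$, the ratio $g_{H'}/g_H$ is constant on each ray from $w$. It is strictly monotone as the ray turns across the wedge.*

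*Proof.* (a) By (C), $g_{H''}\ge\lambda g_H+\mu g_{H'}$ on $\Theta$. Given $u\in H\cap H'$, take $y$ with $w\in(u,y)$. By Lemma A.3 and (S), the vector $(g_H,g_{H'},g_{H''})$ at $y$ is a negative multiple of its value at $u$. Thus, the inequality at $y$ gives the reverse inequality at $u$.

(b) Constancy follows from Lemma A.3. Let $u,v$ lie on different rays of the wedge, with the ray of $u$ nearer to the edge contained in $\partial H$. Take $y$ with $w\in(v,y)$. Some $w$-side $J$ contains $u$ and $y$: join $w$ to a point of $uy$ outside $[u,y]$.

Straighten the three boundaries and the curves $wu$ and $wv$. Scale the forms $h,h',j$ of $H,H',J$ to equal $1$ at $u$. The order of the rays gives
$$h(y)<h'(y)<0<j(y).$$
Hence, $h'$ is a convex combination of $h$ and $j$, and $H\cap J\subseteq H'$. By (C), $g_{H'}\ge\lambda g_H+\mu g_J$. Evaluation at a point of $H$ outside the closure of $H'$ shows that $\mu>0$. Thus, $g_{H'}>\lambda g_H$ at both $u$ and $y$. Since $g_H(u)>0>g_H(y)$, Lemma A.3 yields
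$$\frac{g_{H'}(u)}{g_H(u)}>\lambda>\frac{g_{H'}(y)}{g_H(y)}=\frac{g_{H'}(v)}{g_H(v)}.\qquad∎$$

**Lemma A.5.** *If $y\in(u,v)$, there are $\alpha,\beta>0$ such that $g_H(y)=\alpha g_H(u)+\beta g_H(v)$ for every open side $H$ containing $u$ and $v$.*

*Proof.* Let $\ell=uv$ and write $\gamma(H)=(g_H(u),g_H(y),g_H(v))$. Fix distinct $q,q'\in\ell\setminus[u,v]$. For $w\notin\ell$, let $J_w$ and $J'_w$ be the open sides of $wq$ and $wq'$ that contain $[u,v]$. By Lemma A.3, $\gamma(J_w)$ and $\gamma(J'_w)$ do not depend on $w$, up to positive factors.

By Lemma A.4(b), the ratio $g_{J'_w}/g_{J_w}$ at $y$ is strictly between its values at $u$ and $v$. Hence, $\gamma(J_w)$ and $\gamma(J'_w)$ are independent, and both satisfy the stated relation for some $\alpha,\beta>0$ that do not depend on $w$.

Given $H$, choose $w\in\partial H\setminus\ell$. The $w$-sides $H,J_w,J'_w$ share a point. If they are distinct, straightening shows that one contains the intersection of the other two, so their vectors $\gamma$ are dependent by Lemma A.4(a). In every case, $\gamma(H)$ is in the span of $\gamma(J_w)$ and $\gamma(J'_w)$. ∎

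**Lemma A.6.** *Let $F$ be finite and let $u,v\in F$ be distinct. There exist $w\notin uv$ and two distinct $w$-sides that contain $F$.*

*Proof.* We first show, by induction, that every finite set lies in an open side. This is clear for one point. Let a nonempty finite set $F_0$ lie in the open side $H$, and let $y\notin H$. Fix $p_0\in F_0$ and take $w$ with $y\in(p_0,w)$. Then $w$ is outside the closure of $H$, so each arc $(w,p)$, $p\in F_0$, meets $\partial H$.

Choose $q\in\partial H$ so that all these crossing points lie in one component of $\partial H\setminus\{q\}$. One open side of $wq$ contains them. It also contains the open rays from $w$ through them, and thus $F_0\cup\{y\}$.

Now take an open side $H\supseteq F$ and $w\in\partial H\setminus uv$. Since $F$ is finite, there is a point of $H$ in a sector at $w$ that is adjacent to $\partial H$ and free of points of $F$. The curve through $w$ and that point bounds a second side containing $F$. ∎

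**Lemma A.7.** *There exists $\eta:\Theta\to\mathbb K^3$ such that:*

*(a) distinct points have independent images, and three points are collinear if and only if their images are dependent;*

*(b) if $y\in(u,v)$, then $\eta(y)$ is a combination of $\eta(u)$ and $\eta(v)$ with positive coefficients;*

*(c) on each open side $H$, $g_H$ is a linear function of $\eta$.*

*Proof.* Consider the vector space of $\mathbb K$-valued functions on the set of open sides. Identify two functions if, for some finite $F\subset\Theta$, they agree at all open sides containing $F$. Let $\eta(\theta)$ be the class of $H\mapsto g_H(\theta)$ in this quotient space. Lemma A.5 gives (b), and hence the dependence of collinear triples. Lemmas A.6 and A.4(b) show that distinct points have independent images.

Suppose that noncollinear points $u_1,u_2,u_3$ have dependent images. Then $\sum_i c_ig_J(u_i)=0$ for all open sides $J$ containing some finite $F\supseteq\{u_1,u_2,u_3\}$. Every $c_i$ is nonzero, by pairwise independence. Take distinct $w$-sides $H,H'\supseteq F$. Relabel so that the ray from $w$ through $u_2$ is weakly between the rays through $u_1$ and $u_3$. The last two rays are distinct, and the first meets $[u_1,u_3]$ at a point $y\ne u_2$.

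There are constants such that, for all open sides $J\supseteq F$,
$$g_J(y)=\alpha g_J(u_1)+\beta g_J(u_3),\qquad g_J(u_2)=\alpha' g_J(u_1)+\beta' g_J(u_3).$$
By Lemma A.4(b), the values of $(g_H,g_{H'})$ at $u_1$ and $u_3$ are independent, while its values at $y$ and $u_2$ are proportional. Hence, $(\alpha,\beta)$ and $(\alpha',\beta')$ are proportional. So are $\eta(y)$ and $\eta(u_2)$, a contradiction. This proves (a).

Next, let $U$ be $\Theta$ or an open side. Suppose that $S\subseteq U$ contains noncollinear points $u_1,u_2,u_3$, and contains every point of $U$ that is collinear with two distinct points of $S$. We claim that $S=U$. Indeed, take $\theta\in U\setminus u_1u_2$ and $q\in(u_1,u_2)$. The curve $q\theta$ separates $u_1$ from $u_2$, so it meets $[u_1,u_3]\cup[u_2,u_3]$ at some $q'\neq q$. Since $q,q'\in S$, also $\theta\in S$.

Apply the claim with $U=\Theta$ to the points whose images lie in the span of $\eta(u_1),\eta(u_2),\eta(u_3)$. It shows that $\eta(\Theta)$ spans a three-dimensional space, which we identify with $\mathbb K^3$.

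For (c), choose a linear form $\xi$ such that $g_H=\xi\circ\eta$ at three noncollinear points of $H$. The relation of Lemma A.5 holds for $g_H$ and $\eta$ with the same nonzero coefficients. Hence, the claim applies to $\{\theta\in H:g_H(\theta)=\xi(\eta(\theta))\}$. ∎

The next lemma is the classical argument of Möbius nets. Write $\tilde\theta=(1,\theta)$.

**Lemma A.8.** *Let $\Theta\subseteq\mathbb R^2$ be open and convex, with its chords as curves. If $\eta:\Theta\to\mathbb R^3$ satisfies (a) and (b) of Lemma A.7, then $\eta(\theta)=a(\theta)M\tilde\theta$ for some invertible matrix $M$ and positive function $a$.*

*Proof.* Fix a triangle $T\subset\Theta$. After an invertible linear change of $\eta$, we may assume that $\eta(\theta)$ is a positive multiple of $\tilde\theta$ at the vertices and the centroid of $T$. Call $\theta$ *fixed* if $\eta(\theta)$ is a multiple of $\tilde\theta$. On $T$ such multiples are positive, by (b). If two distinct lines, each through two fixed points, meet in $\Theta$, then their intersection is fixed.

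It follows that the midpoints of the sides of $T$ are fixed. The medians then give the midpoints of the sides of the medial triangle. Lines through pairs of these give the quarter points of the sides of $T$. Therefore, the four half-size triangles have fixed vertices, side midpoints and centroids.

By iteration, each $\theta\in T$ lies in arbitrarily small triangles with fixed vertices. By (b), $\eta(\theta)$ lies in the cone over each of them, so $\theta$ is fixed. Any other point of $\Theta$ lies on two lines that meet the interior of $T$, and so it is fixed too. Its multiple is positive by (b), applied to it and two points of $T$ collinear with it. ∎

**Lemma A.9.** *Consider a real gain system for the linear hypotheses in an open convex $\Theta\subseteq\mathbb R^2$. There are positive functions $a,b$ such that, for each open side $H$, there is an affine $f_H$ with $H=\{f_H>0\}$ and $g_H=af_H^+-bf_H^-$ off $\partial H$.*

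*Proof.* By Lemmas A.7 and A.8, $g_H=af_H$ on $H$, with $f_H$ affine and $a>0$ independent of $H$. Let $w\in\partial H$, and let $H'$ be another $w$-side that meets $H$. By Lemma A.4(b), $f_{H'}=c_1f_H$ on one ray from $w$ and $f_{H'}=c_2f_H$ on another, with $c_1\ne c_2$. Both equalities extend to $w$, so $f_H(w)=0$. Hence, $H=\{f_H>0\}$.

For $y$ with $f_H(y)<0$, put $b_H(y)=g_H(y)/f_H(y)>0$. It remains to show that $b_H(y)=b_{H'}(y)$ whenever both are defined. Suppose first that the two boundaries share a point $w\in\Theta$. By Lemma A.3, $g_{H'}=cg_H$ on the chord $wy$. On the part of this chord inside $H$, this gives $f_{H'}=cf_H$, which then holds on the whole chord. Thus, $b_H(y)=b_{H'}(y)$.

If the two boundaries are disjoint, compare both with a third chord that meets them and misses $y$. ∎

*Proof of Theorem 3.1.* Sufficiency is Theorem 2.3. For necessity, let $g_h$ be the first gain of $\{h>0\}$. We proceed in three steps.

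**(i) The gains off the boundary.** For $h(u)>0>h(v)$, put
$$k_h(u,v)=\frac{g_h(u)/h(u)}{g_h(v)/h(v)}>0.$$
Let $\Pi$ be a plane that meets $\Theta$, and let $\pi$ be an affine projection onto $\Pi$. Restrict to $\Pi\cap\Theta$ the gains of the hypotheses defined by functions $h=h\circ\pi$ that change sign on $\Pi\cap\Theta$. These form a gain system by Lemma A.1. Indeed, an inclusion as in (C) holds near the common boundary point, hence in all of $\Pi$, and hence for the preimages under $\pi$. By Lemma A.9, there are positive $a',b'$, depending on $\Pi$ and $\pi$, with
$$k_h(u,v)=a'(u)/b'(v)\qquad\text{for }u,v\in\Pi\cap\Theta\text{ and }h=h\circ\pi.\tag{4}$$

Suppose that $h$ and $h'$ are both positive at $u$ and negative at $v$. Their linear parts vanish on some subspace $N$ of dimension $d-2$, and $u-v\notin N$. Choose $\Pi\ni u,v$ complementary to $N$, and project along $N$. By (4), $k_h(u,v)=k_{h'}(u,v)$. Denote this common value by $k(u,v)$.

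For $u\ne u'$, (4) shows that $k(u,v)/k(u',v)$ is constant in $v\notin\{u,u'\}$ on each plane through $u$ and $u'$. All these planes share the chord $uu'$, so the constant does not depend on the plane. Call it $\rho(u,u')$, and put $\rho(u,u)=1$. Choosing a common $v$ gives $\rho(u,u')\rho(u',u'')=\rho(u,u'')$.

Fix $u_0$ and let $a(u)=\rho(u,u_0)$. Then $b(v)=a(u)/k(u,v)$ does not depend on $u\neq v$. Whenever $h(u)>0>h(v)$,
$$\frac{g_h(u)}{a(u)h(u)}=\frac{g_h(v)}{b(v)h(v)}.$$
Hence, $g_h$ is a positive multiple of $\psi_h$ on $\{h\ne0\}$. In particular, $a$ and $b$ are Borel.

**(ii) All gains, at all points.** Let $g$ be either gain of $H$, where $H=\{h>0\}$ or $H=\{h\ge0\}$. For small $\epsilon>0$, we have $\{h>\epsilon\}\subseteq H\subseteq\{h>-\epsilon\}$. Step (i) and Lemma A.1, with $A=B$, give $\lambda_\epsilon,\mu_\epsilon\ge0$ such that
$$g\ge\lambda_\epsilon\psi_{h-\epsilon}\quad\text{and}\quad\psi_{h+\epsilon}\ge\mu_\epsilon g\qquad\text{wherever }|h|\neq\epsilon.$$
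Evaluation at a point with $h>0$ shows that $\lambda_\epsilon$ and $\mu_\epsilon$ stay bounded as $\epsilon\to0$. Along a subsequence, we obtain $g\ge\lambda\psi_h$ and $\psi_h\ge\mu g$ on all of $\Theta$. By (3), $g$ is a positive multiple of $\psi_h$. The first gain of $H$ and the second gain of $H^c$ now give the two identities in Definition 2.2.

**(iii) The inequality $a\le b$.** Fix $\theta$. Choose affine $h_0,h_1$ with independent linear parts, a common zero in $\Theta$, and $h_0(\theta)=1=-h_1(\theta)$. By Lemma A.1 and step (ii),
$$\psi_{h_0+h_1}\ge\lambda\psi_{h_0}+\mu\psi_{h_1}.$$
Where $h_0$ and $h_1$ have the same sign, this reads $(1-\lambda)h_0+(1-\mu)h_1\ge0$. The range of $(h_0,h_1)$ contains a neighborhood of the origin, so $\lambda=\mu=1$. Evaluation at $\theta$ gives $0\ge a(\theta)-b(\theta)$. ∎

*Proof of Theorem 3.2.* The preceding proof uses only finitely supported posteriors, so the loss is weighted linear on the linear hypotheses. Suppose that $u,v$ are interior to $G$ and that a point of $(u,v)$ is interior to $G^c$. Take affine coordinates with this point as origin, and with $u,v$ on the first axis. Choose $\epsilon>0$ such that $[-\epsilon,\epsilon]^d\subseteq G^c$.

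Since $\psi_{\theta_1}$ has opposite signs at $u$ and $v$, some posterior on $\{u,v\}$ has $\mathbf E\psi_{\theta_1}=0$. It also has $\mathbf E\psi_{\pm\theta_i}=0$ for $i\ge2$. By (2), a logically coherent Bayes test accepts $G$, $\{\theta_1>-\epsilon\}$ and $\{\pm\theta_i>-\epsilon\}$ for $i\ge2$. The intersection of these sets is contained in $\{\theta_1>\epsilon\}$, which must therefore be accepted. But $\mathbf E\psi_{\theta_1-\epsilon}<0$, contradicting (2). ∎

We use the following classical result.

**Theorem A.10 (Busemann, 1955, §§11 and 13).** *Suppose that the curves of a planar family satisfy Desargues's theorem and its converse whenever the intersections occurring in these statements exist. Then some homeomorphism from $\Theta$ onto an open convex subset of $\mathbb R^2$ maps the curves onto its chords.*

*Proof of Theorem 4.2.* Assume item 3. In a linearizing parametrization, use Table 1 with $a=1/(1+\|\theta\|)$ and $b=2a$. Each $L_H$ is bounded, so Theorem 2.3 applies to every posterior. This gives items 1 and 2.

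Item 1 gives a real gain system, by Lemma A.1. We show that item 2 gives a gain system over some ordered field. For each finite subfamily $\mathcal F$, choose a coherent loss, with first gains $g^{\mathcal F}_H$. Put $g^{\mathcal F}_H=0$ for $H\notin\mathcal F$. On the set of finite subfamilies, take an ultrafilter that contains $\{\mathcal F:\mathcal F\supseteq\mathcal F_0\}$ for every $\mathcal F_0$.

Let $\mathbb K$ be the corresponding ultrapower of $\mathbb R$, and let $g_H(\theta)$ be the class of $(g^{\mathcal F}_H(\theta))_{\mathcal F}$. Each instance of (S) holds for all $\mathcal F\ni H$, and so it holds in $\mathbb K$. For $A,B,C$ as in (C), Lemma A.1 provides multipliers for every $\mathcal F\supseteq\{A,B,C\}$. Their classes satisfy (C) in $\mathbb K$.

In either case, Lemma A.7 injects $\Theta$ into the projective plane over a field, in such a way that points are collinear exactly when their images are. Desargues's theorem and its converse hold in that plane. Hence, they hold in $\Theta$ whenever the required intersections exist, and Theorem A.10 gives item 3. The last assertion follows from Theorem 3.1. ∎

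*Proof of Theorem 4.4.* The curves are the verticals $s=s_0$ and the graphs $m=c-q(s,\alpha)$. Two points with the same $s$ lie only on a vertical. Points $(s,m)$ and $(s',m')$ with $s<s'$ lie on exactly one graph, since $q(s',\alpha)-q(s,\alpha)=m-m'$ has a unique solution $\alpha$. Verticals cross graphs. Graphs that meet also cross, since $q(s,\alpha')-q(s,\alpha)$ is strictly increasing in $s$ for $\alpha<\alpha'$. Thus, the family is planar.

Suppose that (1) holds. By Definition 4.3, $z$ is a monotone bijection onto $\mathbb R$, $B$ is strictly monotone, and $A$ and $B$ are continuous. Hence, $(s,m)\mapsto(B(s),m+A(s))$ linearizes the family, and Theorem 4.2 applies.

Conversely, suppose that a coherent loss exists. By Theorem 4.2, there is a linearizing homeomorphism $\phi$ onto an open convex set $D$. The images, $V_s$, of the verticals are chords that partition $D$. The translation $m\mapsto m+t$ permutes the curves, so it induces a homeomorphism $T_t$ of $D$ that permutes the chords. By Lemma A.8, $T_t$ is projective.

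The lines fixed by a projective map correspond to the eigenvectors of its transposed matrix. Since $T_1$ is not the identity and fixes every $V_s$, the lines of all the $V_s$, with at most one exception, pass through one projective point $O$. There is no exception. Otherwise, take $P$ on the exceptional chord and a point of $D\setminus\{P,O\}$ on the line $PO$. The chord $V_s$ through that point would contain $P$, contradicting disjointness.

Disjointness also gives $O\notin D$. Send a line through $O$ that misses $D$ to infinity. This keeps $D$ open and convex, and yields coordinates $(\xi,\zeta)$ in which the $V_s$ are vertical. Every nonvertical line that meets $D$ meets each $V_s$, because it corresponds to a graph over $I$. Therefore, $D=U\times\mathbb R$ for an open interval $U$.

Since $T_t$ is projective and fixes every vertical over $U$,
$$T_t(\xi,\zeta)=(\xi,\lambda_t\zeta+\beta_t(\xi)),$$
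with $\beta_t$ affine. For $t\ne0$, $T_t$ has no fixed point in $D$. Hence, $\lambda_t=1$ and $\beta_t$ has no zero in $U$. Additivity and continuity in $t$ give $\beta_t=t\beta_1$. Thus, for some functions $\xi(s)$ and $\zeta(s)$,
$$\phi(s,m)=\big(\xi(s),\ \zeta(s)+m\,\beta_1(\xi(s))\big).$$

Complete $\beta_1$ to a basis, $\{\beta_1,\beta^*\}$, of the affine functions of $\xi$. The graph $m=-q(s,\alpha)$ is mapped to a nonvertical chord. Hence, there are numbers $C(\alpha)$ and $z(\alpha)$ such that
$$\zeta(s)-q(s,\alpha)\,\beta_1(\xi(s))=-C(\alpha)\,\beta_1(\xi(s))-z(\alpha)\,\beta^*(\xi(s)).$$
Division by $\beta_1(\xi(s))$ gives (1). ∎
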